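\documentclass[10pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A sharp information inequality for upper products of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The upper product \(D\vee E\) of two bivariate copulas describes two random variables that are comonotone given a third one. Ansari recently showed that the transform \(\cT(C)=C\vee\Pi\) exchanges independence and comonotonicity and turns the Gaussian parameter \(\varrho\) into \(\sqrt{1-\varrho^2}\). We determine how far this trade-off extends. For Linfoot's informational correlation \(r\) and all copulas \(D,E\), we prove
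\[
\arcsin r(D)+\arcsin r(E)+\arcsin r(D\vee E)\ge \pi/2 .
\]
Every triple in \([0,1)^3\) allowed by this bound occurs. In this range, equality holds only for Gaussian copulas, up to a relabelling of the conditioning variable. The bound extends the entropic form of the sharp Young inequality on the line from sums to arbitrary upper products. We also identify the Gaussian fixed point of \(\cT\) as the unique fixed point of least mutual information, with a remainder of optimal order. Finally, for \(p,q\in(1,\infty]\), the copulas \(C\) and \(\cT(C)\) can have densities in \(L^p\) and \(L^q\), respectively, if and only if \(1/(p-1)+1/(q-1)>1\). In particular, no fixed point has a density in \(L^3\).
\end{abstract}

\noindent\textbf{Keywords } conditional comonotonicity; entropy power inequality; exact region; Gaussian copula; mutual information; upper product; Young's inequality

\section{Introduction and main results}\label{secIntro}

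Three random variables can be pairwise independent although any two of them determine the third. For instance, take independent uniform variables \(X\) and \(V\) and put \(Y=X+V\) modulo \(1\). This is no longer possible if \(Y\) is required to increase with \(V\) for each fixed value of \(X\). Conditional comonotonicity thus forces some pairwise dependence. In this paper, we find exactly how much it forces when dependence is measured by mutual information.

Let \(\cC\) be the class of bivariate copulas, let \(\Pi(u,v)=uv\) and \(M(u,v)=\min\{u,v\}\), and let \(G_\varrho\) be the Gaussian copula with parameter \(\varrho\). Suppose that \((Y,X)\sim D\) and \((V,X)\sim E\). If \(Y\) and \(V\) are comonotone given \(X\), their copula is the \emph{upper product} \cite{AR18}
\begin{equation}\label{eq:upper}
D\vee E\,(y,v):=\int_0^1\min\{\partial_2D(y,x),\partial_2E(v,x)\}\de x .
\end{equation}
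Ansari \cite{A26} studied the \emph{upper product transform} \(\cT(C):=C\vee\Pi\) and showed that it underlies both Wasserstein correlations \cite{W22} and rearranged dependence measures \cite{SDS24}. By \cite[Theorem 1.1]{A26}, \(\cT(C)=M\) exactly for \(C=\Pi\), and \(\cT(C)=\Pi\) exactly when the first variable is a function of the second. Between these extremes, \cite[Example 3.6]{A26} records the identities
\begin{equation}\label{eq:gauss}
G_{\varrho}\vee G_{\varrho'}=G_{\varrho\varrho'+\sqrt{1-\varrho^2}\sqrt{1-\varrho'^2}}
\qquad\text{and}\qquad
\cT(G_\varrho)=G_{\sqrt{1-\varrho^2}} .
\end{equation}
We show that these Gaussian formulas mark the boundary of what is possible for arbitrary copulas.

\subsection{Upper products and mutual information}

The \emph{mutual information} of \(C\in\cC\) is \(I(C):=\int_0^1\int_0^1 c\log c\) if \(C\) has a Lebesgue density \(c\), and \(I(C):=\infty\) otherwise. Linfoot's \emph{informational correlation} \cite{L57} is
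\[
r(C):=\sqrt{1-e^{-2I(C)}}\in[0,1].
\]
It vanishes only at \(\Pi\), and \(r(G_\varrho)=|\varrho|\). The value \(1\) means infinite information, which is weaker than perfect functional dependence.

Let \(\psi\colon(0,1)\to(0,1)\) preserve the Lebesgue measure \(\lambda\). We write \(C^\psi\) for the copula with \(\partial_2C^\psi(y,x)=\partial_2C(y,\psi(x))\). This relabelling of the conditioning variable satisfies
\begin{equation}\label{eq:relabel}
I(C^\psi)=I(C)\qquad\text{and}\qquad D^\psi\vee E^\psi=D\vee E .
\end{equation}
Our first main result is the following lower bound, together with its equality cases and its converse.

\begin{theorem}\label{thm:main}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For all \(D,E\in\cC\),
\begin{equation}\label{eq:main}
\arcsin r(D)+\arcsin r(E)+\arcsin r(D\vee E)\ \ge\ \frac{\pi}{2}.
\end{equation}
\item Suppose that \(r(D)\), \(r(E)\) and \(r(D\vee E)\) are smaller than \(1\). Then equality holds in \eqref{eq:main} if and only if \(D=G_{\varrho_1}^\psi\) and \(E=G_{-\varrho_2}^\psi\) for some \(\lambda\)-preserving map \(\psi\) and some \(\varrho_1,\varrho_2\ge0\) with \(\varrho_1^2+\varrho_2^2\le1\).
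\item Every \((r_1,r_2,r_3)\in[0,1)^3\) with \(\sum_i\arcsin r_i\ge\pi/2\) equals \((r(D),r(E),r(D\vee E))\) for some \(D,E\in\cC\).
\end{enumerate}
\end{theorem}

An equivalent form of \eqref{eq:main}, to be compared with \eqref{eq:gauss}, is
\[
r(D\vee E)\ \ge\ \sqrt{1-r(D)^2}\sqrt{1-r(E)^2}-r(D)\,r(E).
\]
In particular, one of the three pairs in a conditionally comonotone model always has informational correlation at least \(1/2\). By part (iii), there is no further relation between the three mutual informations when they are finite.

\subsection{The transform \(\cT\) and its fixed points}

A copula \(C\) is \emph{stochastically increasing} (SI) if it is concave in its second argument. The \emph{increasing rearranged copula} \(C^\uparrow\) is the SI copula obtained by replacing each \(\partial_2C(y,\cdot)\) by its decreasing rearrangement. By \cite[Theorems 1.1, 1.3 and 3.4]{A26}, every \(\cT(C)\) is SI, \(\cT^2(C)=C^\uparrow\), and
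\begin{equation}\label{eq:iso}
d_1(\cT(C),\cT(C'))=d_1(C^\uparrow,C'^\uparrow),
\quad\text{where}\quad
d_1(C,C'):=\int_0^1\!\!\int_0^1|\partial_2C-\partial_2C'| .
\end{equation}
For \(E=\Pi\), the bound \eqref{eq:main} says that \(C\) and its reflection \(\cT(C)\) cannot both carry little information. In this case, we also obtain a remainder in the metric \(d_1\).

\begin{theorem}\label{thm:T}
Let \(C\in\cC\).
\begin{enumerate}[label=(\roman*)]
\item We have \(r(C)^2+r(\cT(C))^2\ge1\). Every pair in \([0,1)^2\) that satisfies this inequality is attained by some copula.
\item If \(I(C)\) and \(I(\cT(C))\) are finite, then
\[
e^{-2I(C)}+e^{-2I(\cT(C))}\le e^{-2\pi\,d_1(C^\uparrow,G_\varrho)^2}
\qquad\text{for}\quad
\varrho:=\frac{e^{-I(\cT(C))}}{\sqrt{e^{-2I(C)}+e^{-2I(\cT(C))}}}.
\]
\end{enumerate}
\end{theorem}

One may also ask how integrable the two densities can be at the same time. This question has an exact answer as well, but here Gaussian copulas are not optimal; see Remark \ref{rem:Lp}. We use the convention \(1/\infty=0\).

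\begin{theorem}\label{thm:Lp}
Let \(p,q\in(1,\infty]\). There exists \(C\in\cC\) such that \(C\) has a density in \(L^p\) and \(\cT(C)\) has a density in \(L^q\) if and only if
\begin{equation}\label{eq:pq}
\frac1{p-1}+\frac1{q-1}>1 .
\end{equation}
\end{theorem}

For example, if \(C\) has a bounded density, then \(\cT(C)\) has no square-integrable density.

Infinitely many fixed points of \(\cT\) are constructed in \cite[Theorem 4.2]{A26}. The next result limits the information and the regularity of every fixed point, however it is obtained.

\begin{corollary}\label{cor:fix}
Let \(\cC_\cT:=\{C\in\cC\mid\cT(C)=C\}\).
\begin{enumerate}[label=(\roman*)]
\item Every \(C\in\cC_\cT\) satisfies
\[
I(C)\ \ge\ \tfrac12\log2+\pi\,d_1\big(C,G_{1/\sqrt2}\big)^2 .
\]
Hence, \(G_{1/\sqrt2}\) is the unique minimizer of \(I\) on \(\cC_\cT\). The exponent \(2\) cannot be lowered, even if \(\pi\) is replaced by another positive constant.
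\item No \(C\in\cC_\cT\) has a density in \(L^3\), whereas some \(C\in\cC_\cT\) has a density in \(L^p\) for all \(p<3\).
\end{enumerate}
\end{corollary}

\subsection{Convolution inequalities and related work}

For copulas that come from sums, our lower bounds are classical. Let \(S\) and \(T\) be independent, and let \(S\), \(T\) and \(S+T\) have finite differential entropies \(h\). If \(C\) is the copula of \((S+T,S)\), then \(\cT(C)\) is the copula of \((S+T,T)\), and the inequality in Theorem \ref{thm:T}\,(i) becomes
\[
e^{2h(S+T)}\ge e^{2h(S)}+e^{2h(T)} .
\]
This is the entropy power inequality of Shannon and Stam \cite{Sh48,St59}. For three variables that sum to zero, \eqref{eq:main} is the sharp Young inequality of Beckner \cite{Be75} and Brascamp and Lieb \cite{BL76} in its entropic form \cite{CC09,CL10}; see Remark \ref{rem:young}.

In these additive models, the conditional laws of \((Y,V)\) given \(X\) live on parallel lines, after a transformation of the marginals. In a general upper product, they live on arbitrary increasing curves, which may cross, and \((Y,V)\) need not determine \(X\). Theorem \ref{thm:main} shows that this freedom costs nothing in the constant. The nonlinear Brascamp--Lieb inequality of Bennett, Bez, Buschenhenke, Cowling and Flock \cite{BBBCF} is of a different kind: it is local, needs smooth maps, and loses a factor \(1+\varepsilon\). Stability results for the entropy power inequality, such as \cite{CFP18,EM20,EGK26}, concern sums and compare the summands with normal variables. Theorem \ref{thm:T}\,(ii) compares copulas and assumes no additive structure.

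Our proof borrows an idea from the transport proofs of Young's inequality by Barthe \cite{Ba98} and of the entropy power inequality by Rioul \cite{Ri17}: pass to normal scores, change variables, and bound the Jacobian by the arithmetic--geometric mean inequality. The description of Young's exponents by angles goes back to \cite{CL10}. We observe that this argument works on every monotone surface. The step that makes it applicable to all upper products is Lemma \ref{lem:flux}, which replaces the crossing curves by a single such surface.

Within copula theory, the closest result we know of concerns Spearman's \(\rho\) and Chatterjee's \(\xi\). Integrating \eqref{eq:upper} gives \(\rho(\cT(C))=1-\xi(C)\). Thus, the inequality \(\xi\le\rho\) for SI copulas, due to Ansari and Rockel \cite{AR25}, can be read as the trade-off \(\rho(C^\uparrow)+\rho(\cT(C))\ge1\). We are not aware of earlier sharp information bounds for general upper products.

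\subsection{Structure of the paper}

Section \ref{sec2} attaches a monotone function to an upper product and bounds its derivatives from below. Section \ref{sec3} proves an integral inequality for monotone functions and combines the two estimates into an identity with nonnegative remainders. Section \ref{sec4} treats equality and the attainable values, and Section \ref{sec5} constructs extremal examples for \(\cT\). The results stated above are proved in Section \ref{sec6}, and Section \ref{sec7} concludes.

\section{Upper products and monotone functions}\label{sec2}

\subsection{Basic concepts}

We write \(\Phi\) and \(\varphi\) for the standard normal distribution function and density. The words increasing and decreasing are meant in the weak sense. Whenever the indices \(i,j,k\) occur together, \(\{i,j,k\}=\{1,2,3\}\). We repeatedly use the following consequence of \(\log t\le t-1\): if \(R>0\) almost surely and \(\E R\le1\), then
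\begin{equation}\label{eq:gibbs}
\E\log(1/R)\in[0,\infty],\quad\text{with value \(0\) only if \(R=1\) almost surely.}
\end{equation}

Consider \(D,E\in\cC\) for which
\[
I_1:=I(D),\qquad I_2:=I(E),\qquad I_3:=I(D\vee E)
\]
are finite. Define the \emph{angles} \(\theta_i\in(0,\pi/2]\) of the pair \((D,E)\) by \(\sin\theta_i=e^{-I_i}\). The three informational correlations are then \(\cos\theta_i\), and \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:angles}
\theta_1+\theta_2+\theta_3\le\pi .
\end{equation}

Let \(c_1,c_2,c_3\) be Borel densities of \(D\), \(E\), \(D\vee E\). We choose them such that
\[
F_x(y):=\int_0^yc_1(s,x)\de s\qquad\text{and}\qquad \tilde F_x(v):=\int_0^vc_2(s,x)\de s
\]
are distribution functions for every \(x\). For independent uniform variables \(X\) and \(U\), set
\[
Y:=F_X^{-1}(U),\qquad V:=\tilde F_X^{-1}(U).
\]
Then \((Y,X)\sim D\), \((V,X)\sim E\) and \((Y,V)\sim D\vee E\). By continuity, \(F_X(Y)=U=\tilde F_X(V)\). The random variables
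\[
p_1:=c_1(Y,X),\qquad p_2:=c_2(V,X),\qquad p_3:=c_3(Y,V)
\]
lie in \((0,\infty)\) almost surely, and \(\log p_i\) is integrable with mean \(I_i\). Finally, for \(\alpha\in(0,\pi/2]^3\) and \(y,v,z\in(0,1)\), put
\[
\Lambda_\alpha(y,v,z):=\sin\alpha_1\,\Phi^{-1}(v)-\sin\alpha_2\,\Phi^{-1}(y)+\sin\alpha_3\,\Phi^{-1}(z).
\]

\begin{example}[Gaussian pairs]\label{ex:gauss}
Let \(\theta_1,\theta_2,\theta_3\in(0,\pi/2]\) sum to \(\pi\). For \(D=G_{\cos\theta_1}\) and \(E=G_{-\cos\theta_2}\), we have
\begin{align*}
\Phi^{-1}(Y)&=\cos\theta_1\,\Phi^{-1}(X)+\sin\theta_1\,\Phi^{-1}(U),\\
\Phi^{-1}(V)&=-\cos\theta_2\,\Phi^{-1}(X)+\sin\theta_2\,\Phi^{-1}(U).
\end{align*}
These two variables have correlation \(-\cos(\theta_1+\theta_2)=\cos\theta_3\). Hence, \(D\vee E=G_{\cos\theta_3}\), and the angles of \((D,E)\) are \(\theta_1,\theta_2,\theta_3\). Eliminating \(U\) gives \(\Lambda_\theta(Y,V,X)=0\).
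\end{example}

\begin{example}[Additive models]\label{ex:add}
Let \(W_1+W_2+W_3=0\), where \((W_1,W_2)\) has a positive density on \(\R^2\). Let \(D\) be the copula of \((-W_2,W_3)\) and \(E\) the copula of \((W_1,W_3)\). Since \(-W_2=W_1+W_3\) and \(W_1\) are comonotone given \(W_3\), their copula is \(D\vee E\). Therefore, \(I_i\) is the mutual information \(I(W_j;W_k)\). Example \ref{ex:gauss} is of this type, with \(W_1,W_2,W_3\) the three summands of \(\Lambda_\theta(Y,V,X)\).
\end{example}

\subsection{Uncrossing the conditional quantile curves}

Given \(X=x\), the vector \((Y,V)\) lies on the curve \(u\mapsto(F_x^{-1}(u),\tilde F_x^{-1}(u))\). We record the proportion of curves that pass on one side of a given point:
\begin{equation}\label{eq:H}
H(y,v):=\lambda\{x\mid \tilde F_x(v)\le F_x(y)\},\qquad (y,v)\in(0,1)^2 .
\end{equation}
For \(E=\Pi\), this agrees almost everywhere with the formula for \(\partial_2\cT(D)\) in the proof of \cite[Lemma 2.3]{A26}. In Example \ref{ex:gauss}, inserting the normal conditional distribution functions gives
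\begin{equation}\label{eq:Hgauss}
H(y,v)=\Phi\Big(\frac{\sin\theta_2\,\Phi^{-1}(y)-\sin\theta_1\,\Phi^{-1}(v)}{\sin\theta_3}\Big),
\quad\text{so that}\quad H(Y,V)=X .
\end{equation}

In general, \(H\) is a Borel function that is increasing in \(y\) and decreasing in \(v\). Its partial derivatives thus exist and are finite almost everywhere. Since \((Y,V)\) has a density, we may define
\[
Z:=H(Y,V),\qquad J_1:=|\partial_vH|(Y,V),\qquad J_2:=\partial_yH(Y,V).
\]

\begin{lemma}[Lower bounds on the derivatives of \(H\)]\label{lem:flux}
For \(i=1,2\), we have \(\E[\,p_3/p_i\mid Y,V]\le J_i\) almost surely. Consequently, \(J_i>0\) and \(0<Z<1\) almost surely, and
\[
\Delta_i:=\E\log\frac{p_iJ_i}{p_3}\in[0,\infty],
\]
where \(\Delta_i=0\) only if \(p_iJ_i=p_3\) almost surely.
\end{lemma}

\begin{proof}
Write \(\E[\,p_3/p_i\mid Y,V]=a_i(Y,V)\) with a Borel function \(a_i\ge0\) that vanishes on \(\{c_3=0\}\). For \(y<y'\), we have
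\[
\{y<Y\le y'\}=\{F_X(y)<U\le F_X(y')\}=\{F_X(y)<\tilde F_X(V)\le F_X(y')\}.
\]
The last event depends only on \((V,X)\), which has density \(c_2\). Hence, for every Borel set \(B\subseteq(0,1)\),
\begin{align*}
\int_B\int_y^{y'}a_2(s,v)\de s\de v
&=\E\big[p_2^{-1}\1_{\{y<Y\le y',\,V\in B\}}\big]\\
&\le\int_B\lambda\{x\mid F_x(y)<\tilde F_x(v)\le F_x(y')\}\de v
=\int_B\big(H(y',v)-H(y,v)\big)\de v .
\end{align*}
Thus, for almost every \(v\), the bound \(\int_y^{y'}a_2(s,v)\de s\le H(y',v)-H(y,v)\) holds for all rational \(y<y'\). Lebesgue's differentiation theorem gives \(a_2\le\partial_yH\) almost everywhere.

Next, let \(v<v'\). Since \(U\) is uniform and independent of \(X\), the event \(\{v<V\le v'\}\) differs from \(\{\tilde F_X(v)\le F_X(Y)<\tilde F_X(v')\}\) by a null set. Using the density \(c_1\) of \((Y,X)\) in the same way, we get
\[
\int_B\int_v^{v'}a_1(y,s)\de s\de y\le\int_B\big(H(y,v)-H(y,v')\big)\de y ,
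\]
and so \(a_1\le|\partial_vH|\) almost everywhere.

As \(p_3/p_i>0\), it follows that \(J_i>0\) almost surely. At a point where \(H\in\{0,1\}\), a partial derivative that exists must vanish. Hence, \(0<Z<1\) almost surely. The statements on \(\Delta_i\) follow from \eqref{eq:gibbs} with \(R=p_3/(p_iJ_i)\).
\end{proof}

\section{An integral inequality for monotone functions}\label{sec3}

We now bound the derivatives of \(H\) from above, in an integrated sense. The geometric fact behind this bound is that a line with positive direction meets the graph of a decreasing function at most once. The computation is modelled on \cite{Ba98,Ri17}.

\begin{lemma}[Projecting a monotone graph]\label{lem:proj}
Let \(w_1,w_2,w_3>0\) sum to \(1\), and put \(\omega:=(\sqrt{w_1},\sqrt{w_2},\sqrt{w_3})\). Let \(g\colon\R^2\to[-\infty,\infty]\) be a Borel function that is decreasing in each variable. Then, with \(s=(s_1,s_2,g(s_1,s_2))\),
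\begin{equation}\label{eq:proj}
\int_{\{|g|<\infty\}}e^{-(|s|^2-\langle\omega,s\rangle^2)/2}\,|\partial_1g|^{w_1}|\partial_2g|^{w_2}\de s_1\de s_2\ \le\ 2\pi\prod_{i=1}^3w_i^{w_i/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let \(P\) be the orthogonal projection onto the plane \(\omega^\perp\), so that \(|Ps|^2=|s|^2-\langle\omega,s\rangle^2\). Suppose first that \(g\) is smooth and real-valued. All entries of \(\omega\) are positive, so two distinct points of the graph of \(g\) cannot differ by a multiple of \(\omega\). Hence, \((s_1,s_2)\mapsto Ps\) is injective. Its Jacobian is
\[
\langle\omega,(-\partial_1g,-\partial_2g,1)\rangle
=w_1\frac{|\partial_1g|}{\sqrt{w_1}}+w_2\frac{|\partial_2g|}{\sqrt{w_2}}+w_3\frac1{\sqrt{w_3}}
\ \ge\ |\partial_1g|^{w_1}|\partial_2g|^{w_2}\prod_iw_i^{-w_i/2}
\]
by the weighted arithmetic--geometric mean inequality. The function \(e^{-|\cdot|^2/2}\) has integral \(2\pi\) over \(\omega^\perp\), and \eqref{eq:proj} follows by a change of variables.

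If \(g\) is bounded, let \(g_\varepsilon:=g*\zeta_\varepsilon\) with standard nonnegative mollifiers \(\zeta_\varepsilon\). Then \(g_\varepsilon\) is smooth and decreasing in each variable, and \(g_\varepsilon\to g\) almost everywhere. Fatou's lemma for difference quotients gives \(|\partial_ig_\varepsilon|\ge|\partial_ig|*\zeta_\varepsilon\). The function \(|\partial_ig|\) is locally integrable, so \(\liminf_{\varepsilon\to0}|\partial_ig_\varepsilon|\ge|\partial_ig|\) almost everywhere. A second application of Fatou's lemma proves \eqref{eq:proj} for \(g\).

In general, truncate \(g\) at \(\pm n\). On \(\{|g|<n\}\), this changes the integrand only on a null set. Now let \(n\to\infty\).
\end{proof}

Call \(\alpha\in(0,\pi/2)^3\) an \emph{acute triple} if \(\alpha_1+\alpha_2+\alpha_3=\pi\). For such \(\alpha\), define
\begin{equation}\label{eq:weights}
\kappa:=\prod_i\cot\alpha_i,\qquad \sigma:=\prod_i\sin\alpha_i,\qquad w_i:=\kappa\tan\alpha_i=\cot\alpha_j\cot\alpha_k .
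\end{equation}
The weights \(w_i\) sum to \(1\), because \(\sum_i\tan\alpha_i=\prod_i\tan\alpha_i\) in a triangle. From \(\cos\alpha_i=-\cos(\alpha_j+\alpha_k)\), we get \(1-w_i=\cos\alpha_i/(\sin\alpha_j\sin\alpha_k)\), and thus
\begin{equation}\label{eq:trig}
w_i(1-w_i)=\frac{\kappa}{\sigma}\sin^2\alpha_i,\qquad \frac{w_i}{(1-w_j)(1-w_k)}=\sin^2\alpha_i .
\end{equation}

\begin{lemma}[A subprobability density]\label{lem:sub}
Let \(H\colon(0,1)^2\to[0,1]\) be a Borel function that is increasing in \(y\) and decreasing in \(v\). For an acute triple \(\alpha\), define
\[
q_\alpha(y,v):=\exp\Big(\frac{\kappa}{2\sigma}\Lambda_\alpha\big(y,v,H(y,v)\big)^2\Big)\,
\frac{|\partial_vH(y,v)|^{w_1}\,(\partial_yH(y,v))^{w_2}}{\prod_i(\sin\alpha_i)^{w_i}}
\]
on \(\{0<H<1\}\), and \(q_\alpha:=0\) elsewhere. Then \(\int_0^1\int_0^1q_\alpha\le1\).
\end{lemma}

\begin{proof}
Substitute
\[
s_1=\sqrt{1-w_1}\,\Phi^{-1}(v),\qquad s_2=-\sqrt{1-w_2}\,\Phi^{-1}(y),\qquad s_3=g(s_1,s_2):=\sqrt{1-w_3}\,\Phi^{-1}(H(y,v)).
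\]
Then \(g\) is decreasing in each variable. Let \(\gamma_i\) be the value at \(s_i\) of the centred normal density with variance \(1-w_i\). We have \(\mathrm{d}y\de v=\gamma_1\gamma_2\de s_1\de s_2\), \(|\partial_vH|=\gamma_3|\partial_1g|/\gamma_1\) and \(\partial_yH=\gamma_3|\partial_2g|/\gamma_2\). Therefore,
\[
|\partial_vH|^{w_1}(\partial_yH)^{w_2}\de y\de v=\prod_i\gamma_i^{1-w_i}\;|\partial_1g|^{w_1}|\partial_2g|^{w_2}\de s_1\de s_2 ,
\]
where
\[
\prod_i\gamma_i^{1-w_i}=\frac{e^{-|s|^2/2}}{2\pi}\prod_i(1-w_i)^{-(1-w_i)/2}.
\]
The first identity in \eqref{eq:trig} gives \(\langle\omega,s\rangle^2=(\kappa/\sigma)\Lambda_\alpha(y,v,H(y,v))^2\). The second gives
\[
\prod_iw_i^{w_i/2}(1-w_i)^{-(1-w_i)/2}=\prod_i(\sin\alpha_i)^{w_i}.
\]
The claim is therefore \eqref{eq:proj}.
\end{proof}

We return to the function \(H\) in \eqref{eq:H}. By Lemma \ref{lem:flux}, \(q_\alpha(Y,V)\in(0,\infty)\) almost surely. Lemma \ref{lem:sub} and \eqref{eq:gibbs} show that
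\[
\Delta_3(\alpha):=\E\log\frac{p_3}{q_\alpha(Y,V)}\in[0,\infty],
\]
where the value \(0\) forces \(c_3=q_\alpha\) almost everywhere on \(\{c_3>0\}\). All our lower bounds on mutual information come from the following identity.

\begin{proposition}[Information identity]\label{prop:id}
If \(I_1,I_2,I_3\) are finite, then every acute triple \(\alpha\) satisfies
\begin{equation}\label{eq:id}
\sum_{i=1}^3\tan\alpha_i\,\log\frac{\sin\alpha_i}{\sin\theta_i}
=\frac{\E\,\Lambda_\alpha(Y,V,Z)^2}{2\sigma}+\Delta_1\tan\alpha_1+\Delta_2\tan\alpha_2+\frac{\Delta_3(\alpha)}{\kappa}.
\end{equation}
All four terms on the right are nonnegative.
\end{proposition}

\begin{proof}
By the definition of \(q_\alpha\) and \(w_3=1-w_1-w_2\), we have almost surely
\[
\sum_iw_i\log(p_i\sin\alpha_i)=\frac{\kappa}{2\sigma}\Lambda_\alpha(Y,V,Z)^2+w_1\log\frac{p_1J_1}{p_3}+w_2\log\frac{p_2J_2}{p_3}+\log\frac{p_3}{q_\alpha(Y,V)} .
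\]
The left-hand side is integrable, and each term on the right has an expectation in \([0,\infty]\). Take expectations, use \(\E\log p_i=-\log\sin\theta_i\), and divide by \(\kappa\).
\end{proof}

\begin{remark}\label{rem:young}
\begin{enumerate}[label=(\alph*)]
\item In Example \ref{ex:add} with finite differential entropies, \(I_i=h(W_j)+h(W_k)-h(W_1,W_2)\). Nonnegativity of \eqref{eq:id} then reads
\[
\sum_i(1-w_i)h(W_i)-h(W_1,W_2)\ge-\sum_iw_i\log\sin\alpha_i .
\]
This is the entropic form of the sharp Young inequality with exponents \(1/(1-w_i)\); see \cite{CC09,CL10}.
\item For \(\alpha_1=\alpha_2=\alpha_3=\pi/3\), we obtain \(I(D)+I(E)+I(D\vee E)\ge\frac32\log\frac43\) for all \(D,E\in\cC\). Equality holds for \(D=G_{1/2}\) and \(E=G_{-1/2}\).
\end{enumerate}
\end{remark}

\section{Equality cases and attainable values}\label{sec4}

We first show that Example \ref{ex:gauss} is essentially the only way to obtain angles with sum \(\pi\). Every \(\beta\in(0,\pi/2]^3\) with sum \(\pi\) is a limit of acute triples, for instance along the segment towards \((\pi/3,\pi/3,\pi/3)\). In such limits, we use that
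\begin{equation}\label{eq:right}
\tan t\,\log\sin t\to0\qquad\text{as } t\uparrow\pi/2 .
\end{equation}

\begin{proposition}[Rigidity]\label{prop:eq}
Suppose that \(I_1,I_2,I_3\) are finite and \(\theta_1+\theta_2+\theta_3=\pi\). Then \(D=G_{\cos\theta_1}^\psi\) and \(E=G_{-\cos\theta_2}^\psi\) for a \(\lambda\)-preserving map \(\psi\).
\end{proposition}

\begin{proof}
We mark with a star all objects that belong to the Gaussian pair of Example \ref{ex:gauss} with the same angles. This pair also satisfies the hypothesis, so the identities derived below hold for it as well.

\emph{Step 1: the remainders vanish.} Let \(\alpha\to\theta\) through acute triples. The left-hand side of \eqref{eq:id} tends to \(0\), where we use \eqref{eq:right} if some \(\theta_i=\pi/2\). The numbers \(\tan\alpha_i\) stay bounded away from \(0\), and \(\sigma\le1\). Fatou's lemma and Lemma \ref{lem:flux} give
\begin{equation}\label{eq:zero}
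\Lambda_\theta(Y,V,Z)=0\qquad\text{and}\qquad p_1J_1=p_2J_2=p_3\qquad\text{almost surely.}
\end{equation}
By \eqref{eq:Hgauss}, the first identity means that \(H=H^*\) almost everywhere on \(A:=\{c_3>0\}\). Almost every point of \(\{H=H^*\}\) is an accumulation point of this set along both coordinate lines. Hence, the partial derivatives of \(H\) and \(H^*\) also agree almost everywhere on \(A\).

\emph{Step 2: the upper product is Gaussian.} We claim that \(c_3=c_3^*\) almost everywhere on \(A\). If \(\theta\) is acute, then \eqref{eq:id} with \(\alpha=\theta\) gives \(\Delta_3(\theta)=0\), so \(c_3=q_\theta=q_\theta^*=c_3^*\) there. If \(\theta_3=\pi/2\), both densities equal \(1\). If \(\theta_1=\pi/2\), then \(p_1=1\), and \eqref{eq:zero} gives \(c_3=|\partial_vH|=|\partial_vH^*|=c_3^*\) almost everywhere on \(A\). The case \(\theta_2=\pi/2\) is the same with \(\partial_yH\). This proves the claim. Since \(c_3^*>0\) and both densities have integral \(1\), the set \(A\) has full measure.

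It follows that \((Y,V,Z)\) has the same law as \((Y^*,V^*,X^*)\). In particular, \(Z\) is uniform. By \eqref{eq:zero}, \(p_1\) and \(p_2\) are the same functions of \((Y,V)\) as in the Gaussian model. Thus,
\begin{equation}\label{eq:dens}
c_1(Y,X)=c_1^*(Y,Z)\qquad\text{and}\qquad c_2(V,X)=c_2^*(V,Z)\qquad\text{almost surely.}
\end{equation}

\emph{Step 3: \(Z\) is a function of \(X\).} For \(i=1,2\), the set \(\{c_i>0\}\) has measure \(\E[1/p_i]=\E[1/p_i^*]=1\). For almost every \(x\), we therefore have
\[
F_x^{-1}(u)=\int_0^u\frac{\mathrm{d}t}{c_1(F_x^{-1}(t),x)},
\]
and similarly for \(\tilde F_x^{-1}\). Hence, \(u\mapsto H^*(F_x^{-1}(u),\tilde F_x^{-1}(u))\) is locally absolutely continuous on \((0,1)\). Its derivative at \((x,u)=(X,U)\) equals \(J_2/p_1-J_1/p_2\), which is \(0\) almost surely by \eqref{eq:zero}. So, for almost every \(x\), this function is a constant \(\psi(x)\).

We conclude that \(Z=\psi(X)\) almost surely, and \(\psi\) preserves \(\lambda\) because \(Z\) is uniform. Since \(c_1,c_2>0\) almost everywhere, \eqref{eq:dens} gives \(c_i(y,x)=c_i^*(y,\psi(x))\) for almost all \((y,x)\) and \(i=1,2\).
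\end{proof}

To reach the remaining triples, we modulate a Gaussian additive model by rapidly oscillating factors. A factor that depends on \(W_i\) raises \(I(W_j;W_k)\) and has almost no effect on the other two informations.

\begin{proposition}[Attainable angles]\label{prop:region}
Every \(\theta\in(0,\pi/2]^3\) with \(\theta_1+\theta_2+\theta_3\le\pi\) is the triple of angles of some pair \((D,E)\).
\end{proposition}

\begin{proof}
By Example \ref{ex:gauss}, we may assume that the sum is smaller than \(\pi\). Choose \(t_0\in(0,1)\) such that the numbers \(\theta_i^*:=\theta_i+t_0(\pi/2-\theta_i)\) sum to \(\pi\). Put \(I_i^*:=-\log\sin\theta_i^*\) and \(\bar I_i:=-\log\sin\theta_i\). Then \(I_i^*<\bar I_i\), unless \(\theta_i=\pi/2\), in which case both are \(0\).

Let \(Q\) be the centred Gaussian law of \(W=(W_1,W_2,W_3)\) from Example \ref{ex:add} with angles \(\theta^*\). On the plane \(\{x_1+x_2+x_3=0\}\), the three measures \(\mathrm{d}x_j\de x_k\) coincide. Let \(f\) be the density of \(Q\) with respect to this measure, and let \(f_i\) be the density of \(W_i\). The function \(\ell_i:=\log(f/(f_jf_k))\) satisfies \(\E_Q\ell_i=I_i^*\). It is a constant plus a quadratic form on the plane, and hence a linear combination of \(1,W_1^2,W_2^2,W_3^2\).

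For \(t\ge0\), let \(m_t(s)\) be the multiple of \(e^{t\cos s}\) with mean \(1\) over a period, and let \(\eta(t)\) be the mean of \(m_t\log m_t\). Then \(\eta(0)=0\). As \(t\to\infty\), the mass of \(m_t\) concentrates at the multiples of \(2\pi\), so \(\eta(t)\to\infty\). Fix \(R\) with \(\eta(R)>\max_i\bar I_i\). For \(n\ge1\) and \(\tau\in[0,R]^3\), put
\[
\chi_i:=m_{\tau_i}(n\sqrt i\,W_i)\in[e^{-2R},e^{2R}],
\]
and let \(Q_{n,\tau}\) be the probability measure proportional to \(\chi_1\chi_2\chi_3\,Q\). Denote by \(I_i(n,\tau)\) the mutual information of \(W_j\) and \(W_k\) under \(Q_{n,\tau}\). It is finite, and it is continuous in \(\tau\) by dominated convergence. We claim that
\begin{equation}\label{eq:shift}
I_i(n,\tau)=I_i^*+\eta(\tau_i)+o(1).
\end{equation}
Here and below, \(o(1)\) refers to \(n\to\infty\) and is uniform in \(\tau\) and in the values of \(W\).

Let \(a,b\) range over a \(C^2\)-bounded set of \(2\pi\)-periodic functions, with Fourier coefficients \(\hat a_\mu,\hat b_\nu\). Under \(Q\) and given \(W_i\), the variable \(W_j\) is normal with a fixed variance \(\varsigma^2>0\), and \(W_k=-W_i-W_j\). Expanding \(a\) and \(b\) gives
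\begin{equation}\label{eq:fourier}
\Big|\E_Q\big[a(n\sqrt j\,W_j)\,b(n\sqrt k\,W_k)\mid W_i\big]-\hat a_0\hat b_0\Big|
\le\sum_{(\mu,\nu)\ne(0,0)}|\hat a_\mu\hat b_\nu|\,e^{-\varsigma^2n^2(\mu\sqrt j-\nu\sqrt k)^2/2}=o(1),
\end{equation}
because \(\sqrt{j/k}\) is irrational and the coefficients decay at least quadratically, uniformly in \(a\) and \(b\). The same expansion and the Riemann--Lebesgue lemma give
\begin{equation}\label{eq:second}
\E_Q[W_i^2\chi_i]=\E_QW_i^2+o(1).
\end{equation}
From \eqref{eq:fourier}, with \(b=1\) for the last two statements, we obtain
\[
\E_Q[\chi_j\chi_k\mid W_i]=1+o(1),\qquad \E_Q\chi_i=1+o(1),\qquad \E_Q[\chi_i\log\chi_i]=\eta(\tau_i)+o(1).
\]
Hence, \(Q_{n,\tau}\) has the density \(f\chi_1\chi_2\chi_3(1+o(1))\) and the marginal densities \(f_i\chi_i(1+o(1))\). Therefore,
\[
I_i(n,\tau)=\E_{Q_{n,\tau}}\ell_i+\E_{Q_{n,\tau}}\log\chi_i+o(1).
\]
The first term is \(I_i^*+o(1)\) by \eqref{eq:second} and the form of \(\ell_i\). The second is \(\eta(\tau_i)+o(1)\). This proves \eqref{eq:shift}.

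If \(\theta_i=\pi/2\), fix \(\tau_i=0\). Then \(W_j\) and \(W_k\) are independent under \(Q\). They stay independent under \(Q_{n,\tau}\) because \(\chi_i=1\), so \(I_i(n,\tau)=0=\bar I_i\). For every other index and for large \(n\), \eqref{eq:shift} shows that \(I_i(n,\tau)-\bar I_i\) is negative on the face \(\tau_i=0\) and positive on the face \(\tau_i=R\). By the Poincar\'e--Miranda theorem \cite{K97}, continuous functions on a cube with this sign pattern, one for each coordinate, have a common zero. At such a zero, Example \ref{ex:add} provides the required pair.
\end{proof}

\section{Extremal examples for \(\cT\)}\label{sec5}

Our first family is built from growing right triangles whose two legs grow at different rates. For \(a\in[0,1]\) and \(x\in(0,1)\), define
\[
b_v(x):=(2v)^{1-a}\Big(1-\frac{x}{(2v)^a}\Big)_+\quad\text{for }0<v\le\tfrac12,\qquad
b_v(x):=1-b_{1-v}(1-x)\quad\text{for }\tfrac12\le v<1 .
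\]
Both formulas give \(b_{1/2}(x)=1-x\). Put \(b_0:=0\), \(b_1:=1\), and \(B_a(v,t):=\int_0^tb_v(x)\de x\).

\begin{proposition}[A family of triangular copulas]\label{prop:B}
For \(a\in[0,1]\), the function \(B_a\) is an absolutely continuous SI copula with \(\cT(B_a)=B_{1-a}\). Its density lies in \(L^p\) for every \(p\in(1,\infty)\) with \(a(p-1)<1\), and it is bounded for \(a=0\).
\end{proposition}

\begin{proof}
For \(v\le1/2\), the region under the graph of \(b_v\) is the triangle
\[
A_v=\Big\{(x,u)\in(0,1)^2\ \Big|\ \frac{x}{(2v)^a}+\frac{u}{(2v)^{1-a}}\le1\Big\}.
\]
For \(v>1/2\), the region \(A_v\) under the graph is, up to a null set, the complement of the reflection of \(A_{1-v}\) through the centre of the square. These regions increase with \(v\) and have area \(v\), and each \(b_v\) is decreasing. So \(B_a\) is an SI copula.

The number \(B_a(v,t)\) is the area of \(A_v\cap\{x\le t\}\). Likewise, \(\cT(B_a)(v,t)=\int_0^1\min\{b_v(x),t\}\de x\) is the area of \(A_v\cap\{u\le t\}\). Exchanging \(x\) and \(u\) replaces \(a\) by \(1-a\), which proves \(\cT(B_a)=B_{1-a}\).

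For fixed \(x\), the increasing function \(v\mapsto b_v(x)\) is continuous on \([0,1]\) and locally Lipschitz on \((0,1)\). Hence, \(B_a\) has the density \(c(v,x)=\partial_vb_v(x)\). For \(v<1/2\) and \(s:=x(2v)^{-a}\), it equals
\[
c(v,x)=2(2v)^{-a}\big((1-a)(1-s)+as\big)\1_{\{s<1\}}\le2(2v)^{-a}\1_{\{x<(2v)^a\}} .
\]
Since \(c(v,x)=c(1-v,1-x)\), we get \(\int\!\!\int c^p\le2^{p+1}\int_0^{1/2}(2v)^{-a(p-1)}\de v\), and \(c\le2\) if \(a=0\).
\end{proof}

\begin{remark}\label{rem:Lp}
\begin{enumerate}[label=(\alph*)]
\item The fixed point \(B_{1/2}\) is the copula of \((X+U,X)\) for independent uniform \(X\) and \(U\). Up to transposition, it is the diagonal band copula that maximizes \(\rho-\xi\) in \cite[Corollary 1]{AR25}.
\item A Gaussian integral shows that the density of \(G_\varrho\), \(|\varrho|<1\), lies in \(L^p\), \(1<p<\infty\), exactly when \((p-1)|\varrho|<1\). The Gaussian fixed point thus reaches only \(p<1+\sqrt2\), while \(B_{1/2}\) reaches every \(p<3\).
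\end{enumerate}
\end{remark}

Our second family consists of fixed points near the Gaussian one. It uses the following construction from \cite[Theorem 4.2]{A26}. Let \(S,T\) be independent with a continuous, strictly increasing distribution function \(F\), and let \(K\) be the distribution function of \(S+T\). Then the copula \(C\) of \((S+T,S)\) is a fixed point of \(\cT\), and \(\partial_2C(v,t)=F(K^{-1}(v)-F^{-1}(t))\).

\begin{proposition}[Nearly Gaussian fixed points]\label{prop:pert}
There are \(k_0,k_1>0\) and fixed points \(C_\varepsilon\in\cC_\cT\) such that, for all small \(\varepsilon>0\),
\[
I(C_\varepsilon)-\tfrac12\log2\le k_1\varepsilon^2\qquad\text{and}\qquad d_1\big(C_\varepsilon,G_{1/\sqrt2}\big)\ge k_0\varepsilon .
\]
\end{proposition}

\begin{proof}
Fix a smooth, compactly supported function \(\zeta\ne0\). For small \(|\varepsilon|\), the function \(F_\varepsilon:=\Phi+\varepsilon\varphi\zeta\) is a distribution function with a smooth, positive density. Let \(S,T,K_\varepsilon,C_\varepsilon\) be as in the construction above, so that \(C_0=G_{1/\sqrt2}\). Normal laws maximize entropy for a given variance, and \(\log(et)\le t\). Hence,
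\begin{align*}
I(C_\varepsilon)-\tfrac12\log2&=h(S+T)-h(T)-\tfrac12\log2\le\tfrac12\log(2\pi e\Var T)-h(T)\\
&\le\tfrac12\log(2\pi)+\tfrac12\E T^2-h(T)=\int F_\varepsilon'\log\frac{F_\varepsilon'}{\varphi}\le\varepsilon^2\int\frac{((\varphi\zeta)')^2}{\varphi}.
\end{align*}

For the second bound, put \(s:=\Phi^{-1}(t)\) and \(z:=K_0^{-1}(v)\). By the implicit function theorem, the derivative of \(F_\varepsilon^{-1}(t)\) at \(\varepsilon=0\) is \(-\zeta(s)\), and that of \(K_\varepsilon^{-1}(v)\) is a continuous function \(\gamma(z)\). Thus,
\[
\frac{\partial}{\partial\varepsilon}\Big|_{\varepsilon=0}\partial_2C_\varepsilon(v,t)=\varphi(z-s)\big(\zeta(z-s)+\zeta(s)+\gamma(z)\big).
\]
If this continuous function vanished identically, differentiating the bracket in \(s\) would give \(\zeta'(s)=\zeta'(z-s)\) for all \(s,z\). Then \(\zeta\) would be affine and compactly supported, hence zero. So Fatou's lemma yields \(\liminf_{\varepsilon\downarrow0}d_1(C_\varepsilon,C_0)/\varepsilon>0\).
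\end{proof}

\section{Proofs of Section \ref{secIntro}}\label{sec6}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i): If one of the three informations is infinite, its term in \eqref{eq:main} equals \(\pi/2\). Otherwise, we must prove \eqref{eq:angles}. Suppose that \(\Theta:=\theta_1+\theta_2+\theta_3>\pi\). Then \(\alpha_i:=\pi\theta_i/\Theta\) defines an acute triple with \(\alpha_i<\theta_i\le\pi/2\). For this triple, the left-hand side of \eqref{eq:id} is negative, which contradicts Proposition \ref{prop:id}.

(ii): If equality holds, Proposition \ref{prop:eq} gives the stated form with \(\varrho_i=\cos\theta_i\). The condition \(\varrho_1^2+\varrho_2^2\le1\) is equivalent to \(\theta_1+\theta_2\ge\pi/2\), which holds because \(\theta_3\le\pi/2\). The converse follows from Example \ref{ex:gauss} and \eqref{eq:relabel}.

(iii): Apply Proposition \ref{prop:region} with \(\theta_i=\arccos r_i\).
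\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:T}]
(i): For \(s,t\in[0,1]\), the inequality \(\arcsin s+\arcsin t\ge\pi/2\) is equivalent to \(s^2+t^2\ge1\). Since \(r(E)=0\) exactly for \(E=\Pi\), both claims follow from Theorem \ref{thm:main}.

(ii): Take \(D=C\) and \(E=\Pi\), so that \(V=U\) and \(\theta_2=\pi/2\). Put
\[
\delta:=-\tfrac12\log\big(e^{-2I(C)}+e^{-2I(\cT(C))}\big)\qquad\text{and}\qquad\beta:=\arccos\varrho\in(0,\pi/2).
\]
Then \(\sin\beta=e^\delta\sin\theta_1\) and \(\cos\beta=e^\delta\sin\theta_3\). Let \(\alpha\to(\beta,\pi/2,\pi/2-\beta)\) through acute triples. By \eqref{eq:right}, the left-hand side of \eqref{eq:id} tends to \((\tan\beta+\cot\beta)\delta=\delta/(\sin\beta\cos\beta)\), while \(\sigma\to\sin\beta\cos\beta\). Fatou's lemma gives
\begin{equation}\label{eq:scores}
\E\Big(\Phi^{-1}(Y)-\varrho\,\Phi^{-1}(Z)-\sqrt{1-\varrho^2}\,\Phi^{-1}(U)\Big)^2\le2\delta .
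\end{equation}

In the present case, \(H(y,u)=\lambda\{x\mid F_x^{-1}(u)\le y\}\) is the conditional distribution function of \(Y\) given \(U=u\). It is continuous in \(y\) for almost every \(u\), because \(\cT(C)\) has a density. Hence, \(Z=H(Y,U)\) is uniform and independent of \(U\). The variable
\[
Y':=\Phi\big(\varrho\,\Phi^{-1}(Z)+\sqrt{1-\varrho^2}\,\Phi^{-1}(U)\big)
\]
therefore satisfies \((Y',U)\sim G_{\sqrt{1-\varrho^2}}=\cT(G_\varrho)\). The copula \(G_\varrho\) is SI, and \(\Phi\) has Lipschitz constant \((2\pi)^{-1/2}\). So \eqref{eq:iso} and \eqref{eq:scores} yield
\begin{align*}
d_1(C^\uparrow,G_\varrho)=d_1(\cT(C),\cT(G_\varrho))
&=\int_0^1\E\big|P(Y\le y\mid U)-P(Y'\le y\mid U)\big|\de y\\
&\le\E|Y-Y'|\le\sqrt{\delta/\pi},
\end{align*}
which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lp}]
Assume \eqref{eq:pq}. If \(p\) and \(q\) are finite, choose \(a\in[0,1]\) with \(a<1/(p-1)\) and \(1-a<1/(q-1)\). Take \(a=0\) if \(p=\infty\), and \(a=1\) if \(q=\infty\). In each case, \(C=B_a\) has the required properties by Proposition \ref{prop:B}.

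Conversely, let \(C\) and \(\cT(C)\) have densities in \(L^p\) and \(L^q\). In terms of the conjugate exponents \(p'=1+1/(p-1)\) and \(q'=1+1/(q-1)\), we must show that \(p'+q'>3\). For \(v\in(0,1)\), let \(N_1(v)\) and \(N_2(v)\) be the respective norms of the two densities on the strip \([0,v]\times[0,1]\). By continuity, there is \(t\in(0,1)\) with
\[
\cT(C)(v,t)=\int_0^1\min\{\partial_2C(v,x),t\}\de x=\frac v2 .
\]
The set \(A:=\{x\mid\partial_2C(v,x)>t\}\) satisfies
\[
t\,\lambda(A)\le\frac v2\qquad\text{and}\qquad\int_A\partial_2C(v,x)\de x\ge\int_0^1\big(\partial_2C(v,x)-t\big)_+\de x=\frac v2 .
\]
Thus, \(C\) gives mass at least \(v/2\) to \([0,v]\times A\), and \(\cT(C)\) gives mass \(v/2\) to \([0,v]\times[0,t]\). H\"older's inequality shows that \((v/2)^{p'}\le N_1(v)^{p'}v\lambda(A)\) and \((v/2)^{q'}\le N_2(v)^{q'}vt\). Multiplying these bounds, we find
\[
(v/2)^{p'+q'}\le\tfrac12\,N_1(v)^{p'}N_2(v)^{q'}\,v^3 .
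\]
Both norms are bounded, so letting \(v\to0\) excludes \(p'+q'<3\). If \(p'+q'=3\), then \(p\) or \(q\) is finite. The corresponding norm tends to \(0\) as \(v\to0\), which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fix}]
(i): We may assume \(I(C)<\infty\). A fixed point is SI, so \(C=C^\uparrow\), and Theorem \ref{thm:T}\,(ii) applies with \(\varrho=1/\sqrt2\). This gives the inequality. By \eqref{eq:gauss}, \(G_{1/\sqrt2}\) is a fixed point, and its information is \(\frac12\log2\). Proposition \ref{prop:pert} rules out any exponent below \(2\).

(ii): The first claim is Theorem \ref{thm:Lp} with \(p=q=3\). For the second, take \(B_{1/2}\) from Proposition \ref{prop:B}.
\end{proof}

\section{Conclusion}\label{sec7}

For finite mutual informations, a single inequality describes all values that \(D\), \(E\) and \(D\vee E\) can take together, and Gaussian copulas are extremal for it. On the line, the sharp constants of the entropy power inequality and of the entropic Young inequality therefore require only conditional comonotonicity. For the transform \(\cT\), this gives the exact trade-off between the informations of a copula and its reflection. The integrability of the two densities obeys a different threshold, which is reached by triangular copulas. We have not determined the best constant in place of \(\pi\) in Corollary \ref{cor:fix}, nor which triples with a coordinate equal to \(1\) occur in Theorem \ref{thm:main}.

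\end{document}
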